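\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cls}[1]{\mathcal C_{\mathrm{#1}}}
\newcommand{\tO}{\widetilde O}

\title{SETH lower bounds for scheduling arc shut downs with a bounded number of jobs per time period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some arcs of a network with $m$ arcs have to be shut down for one out of $T$ time periods, at most
$K$ of them at a time, and the total flow is to be maximized. Boland, Kalinowski and Kaur gave a
polynomial algorithm for $K=2$, and an FPTAS with run-time $O(m^{6T+1}/\varepsilon^{2T})$ for
series-parallel networks and fixed $T$. Assuming the Strong Exponential Time Hypothesis (SETH) and
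polynomially bounded capacities, we determine the best possible exponent of $m$ in both cases. For
$K=2$ it is $3$, even if the network is acyclic and balanced and every arc has a job. For
series-parallel networks with fixed $T\geqslant3$ and fixed $\varepsilon\leqslant1/T^2$ it is $T-1$,
even for unit capacities, whereas without a job limit it is $1$. For series-parallel networks with
fixed $T\geqslant 2$ and arbitrary capacities we locate two more exponents between $T-1$ and $T$,
again under SETH: that of $1/\varepsilon$ in an FPTAS, and that of $mF$ in an exact algorithm, where
$F$ is the maximum flow value.

\medskip
\noindent{\small AMS Classification: 68Q17, 90B10, 90B35}
\end{abstract}

\section*{Introduction}

The amount of flow that a network loses to maintenance depends on which outages coincide. Boland,
Kalinowski, Kapoor and Kaur~\cite{BKKK} studied the resulting scheduling problem for jobs of unit
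length, and Boland, Kalinowski and Kaur~\cite{BKK} added a limit on the number of simultaneous jobs.
(See~\cite{Abed} for a related model in which the objective is connectivity.) The problem with a job
limit is NP-hard, but~\cite{BKK} identifies two tractable cases. In this paper we ask how far the
run-times for these cases can be improved.

An instance of Maximum Flow Arc Shutdown Scheduling (\textsc{MFASS}) consists of a network
$N=(V,A,s,t,u)$, a set $J\subseteq A$ of arcs with a job, a time horizon $T$, and a job limit $K$ with
$|J|\leqslant KT$. The capacities $u_a$ are integers between $0$ and $B$, parallel arcs are allowed, and
$m=|A|$. For $S\subseteq A$ let $F_S$ be the maximum value of an $s$-$t$ flow when the arcs in $S$ are
shut. We write $F=F_\varnothing$ and call $\ell(S)=F-F_S$ the \emph{loss} of $S$. A \emph{schedule} is a
partition of $J$ into possibly empty sets $S_i$, $i\in[T]=\{1,\ldots,T\}$, of size at most $K$. The
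objective is to maximize the \emph{throughput} $\sum_iF_{S_i}$. We use the instance classes
from~\cite{BKKK,BKK}, where an upper index specifies $K$:
\begin{itemize}
\item $\cls{sp}$: the network is two-terminal series-parallel;
\item $\cls{bal}$: the network is \emph{balanced}, i.e., incoming and outgoing capacity agree at every
  node other than $s$ and $t$;
\item $\cls{uc}$: all capacities are $1$;
\item $\cls{aa}$: $J=A$.
\end{itemize}

The first tractable case is the class $\mathcal C^2$ of all instances with $K=2$.
In~\cite[Proposition~1]{BKK} it is reduced to a weighted matching problem, which takes time $O(|J|^3)$
once the values $F_S$ with $|S|\leqslant2$ are known. The second case is $\cls{sp}$ with fixed $T$. Here
a dynamic program runs in time $O(m^{2T+1}B^{2T}K^{2T})$ and leads to an FPTAS with run-time
$O(m^{6T+1}/\varepsilon^{2T})$~\cite[Propositions~6 and~7]{BKK}. We are not aware of published
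improvements of these bounds.

Our lower bounds assume the Strong Exponential Time Hypothesis (SETH)~\cite{IP}: for every $\delta>0$
there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. The
results are listed in Table~\ref{tab:results}. The notation $\tO$ hides polylogarithmic factors, and
arithmetic operations on capacities have unit cost.

\begin{table}[htb]
\renewcommand{\arraystretch}{1.25}
\centering\small
\begin{tabular}{@{}lll@{}}\toprule
Instance class & Lower bound & Upper bound\\ \midrule
$\cls{bal}^2\cap\cls{aa}^2$ & $m^3$ (Prop.~\ref{prop:cubic}) & $m^{3+o(1)}$ (Prop.~\ref{prop:two})\\
$\mathcal C^2$, $|J|\leqslant m^\theta$, $0<\theta\leqslant1$ & $m^{1+2\theta}$ (Prop.~\ref{prop:cubic}) &
  $m^{1+2\theta+o(1)}$ (Prop.~\ref{prop:two})\\
$\cls{sp}$, $T\geqslant3$, fixed $\varepsilon\leqslant1/T^2$ & $m^{T-1}$ (Prop.~\ref{prop:unit}) &
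  $\tO(m^{T-1})$ (Prop.~\ref{prop:fptas})\\ \midrule
$\cls{sp}$, $T\geqslant2$, exact & $(mF)^{T-1}$ (Prop.~\ref{prop:joint}) &
  $\tO((mF)^T)$ (Prop.~\ref{prop:exact})\\
$\cls{sp}$, $T\geqslant2$, FPTAS & $m^{O(1)}/\varepsilon^{T-1}$ (Cor.~\ref{cor:eps}) &
  $\tO(m^{3T}/\varepsilon^T)$ (Prop.~\ref{prop:exact})\\ \bottomrule
\end{tabular}
\caption{Run-time bounds. Under SETH, no exponent in the second column can be reduced by a positive
constant. In the first three rows the capacities are polynomially bounded in $m$, and in the last three
rows $T$ is fixed.}\label{tab:results}
\end{table}

The first three rows are tight, and the last two leave a gap of one in the exponent. The lower bound
in the third row holds under all four restrictions at once and with $F=T$. It is caused by the job
limit, since for $K=|J|$ we obtain a nearly linear run-time. The fourth row concerns the two quantities
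that the dynamic program in~\cite{BKK} records for each period, the number of jobs and the capacity. It
shows that their contributions to the run-time have to multiply: even $O((m+F)^{2T-2-\delta})$ is
impossible.

The closest earlier lower bounds are for other problems. Krauthgamer and Trabelsi~\cite{KT} proved
that all-pairs maximum flow in sparse digraphs needs cubic time under SETH, and we use their gadget. In
their network a satisfying assignment \emph{lowers} the flow between one pair of nodes, and a maximum
weight matching can simply avoid that pair. We reverse this effect, and then transfer it to a balanced
network in which all arcs take part in the matching.

Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW} proved that several scheduling problems on $k$ machines
need exponent $k-1$ under SETH. They go through a partition problem in which every group of items has
to be spread evenly over the machines, and our series-parallel networks enforce a constraint of the
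same kind. The lower bound in the last row of the table also follows quickly from their work
(Remark~\ref{rem:bdw}). For the third and fourth rows we need more. The group size is part of the input
in~\cite{BDW}, while we use groups of exactly $T$ items which can be distributed in only two ways. This
gives a gap that depends on $T$ alone, and it allows a single choice to act on job numbers and
capacities simultaneously, which doubles the exponent. Our starting point is the lower bound for
\textsc{Subset Sum} by Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS}.

Section~\ref{sec:two} deals with $K=2$. The lower bounds for series-parallel networks are proved in
Section~\ref{sec:hard}, and the corresponding algorithms are given in Section~\ref{sec:alg}.

\section{The case $K=2$}\label{sec:two}

The lower bound is proved in Section~\ref{subsec:bal}. In Section~\ref{subsec:upper} we show that it is
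attained, and that it does not extend to series-parallel networks or unit capacities.

\subsection{Balanced networks}\label{subsec:bal}

Let $\lambda(v,w)$ be the maximum value of a flow from $v$ to $w$, with $\lambda(v,v)=\infty$. The
\emph{saving} of two distinct arcs $a$ and $b$ is $\sigma(a,b)=u_a+u_b-\ell(\{a,b\})$. That a double failure
reveals the connectivity between the failed arcs is also used in space lower bounds for sensitivity
oracles (see~\cite[Appendix~B]{Ahi}). We need this fact in the following form.

\begin{lemma}\label{lem:saving}
Let $N$ be acyclic and balanced, with no arc entering $s$ or leaving $t$. Let $a=(v',v)$ and $b=(w,w')$ be
distinct arcs, named so that no path contains $b$ before $a$. Then
$\sigma(a,b)=\min\{u_a,\,u_b,\,\lambda(v,w)\}$.
\end{lemma}
\begin{proof}
Denote the minimum by $\mu$. The vector $u$ is itself a flow of value $F$, so $f\mapsto u-f$ is a bijection
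on the feasible flows. Hence $\ell(\{a,b\})$ is the smallest value of a feasible flow that saturates $a$
and $b$. In a path decomposition of such a flow, the paths containing both arcs carry at most $\mu$. Thus
its value is at least $u_a+u_b-\mu$.

Conversely, there is a feasible flow $f$ of value $\mu$ with $f_a=f_b=\mu$. This is clear for $\mu=0$. For
$\mu>0$, a path decomposition of $u$ provides $\mu$ units from $s$ to $v$ through $a$, and $\mu$ units from
$w$ to $t$ through $b$. We join them by a flow of value $\mu$ from $v$ to $w$. The three parts are
arc-disjoint because $N$ is acyclic. Now decompose $u-f$ into $s$-$t$ paths, and add to $f$ those that
contain $a$ or $b$. The resulting flow is feasible, saturates both arcs, and has value at most
$\mu+(u_a-\mu)+(u_b-\mu)$.
\end{proof}

Three binary vectors are \emph{orthogonal} if there is no coordinate in which all of them are $1$.

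\begin{lemma}\label{lem:count}
Let $\alpha^1,\ldots,\alpha^n$, $\beta^1,\ldots,\beta^n$ and $\gamma^1,\ldots,\gamma^h$ be vectors in $\{0,1\}^d$,
where $h\geqslant n$ and all $\gamma^e$ are nonzero. Let $\omega_{ij}$ be the number of indices $e$ such that
$\alpha^i$, $\beta^j$ and $\gamma^e$ are orthogonal. In time $O(hd^2)$ we can construct integers $C\geqslant h$
and $C'$, and an acyclic digraph $G$ with at least $C$ arcs, capacities at most $C$, and nodes
$x_1,\ldots,x_n,y_1,\ldots,y_n$, such that
\[C\leqslant\lambda(x_i,y_j)=C'+\omega_{ij}\leqslant2C\qquad\text{for all }i,j\in[n].\]
\end{lemma}
\begin{proof}
For every $k\in[d]$ we define three \emph{tests}. A pair $(i,j)$ passes $r_k$ if $\alpha^i_k=\beta^j_k=1$, it
passes $r'_k$ if $\alpha^i_k=0$, and it passes $r''_k$ if $\beta^j_k=0$. The pairs that pass a test $r$ form a
product set $P_r\times Q_r$. Let $\Gamma=\{(e,k):\gamma^e_k=1\}$, and for $g=(e,k)\in\Gamma$ let
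\[R_g=\{r'_k,\,r''_k\}\cup\{r_l\ :\ l<k,\ \gamma^e_l=1\}.\]
The pair $(i,j)$ fails all tests in $R_g$ if and only if $k$ is the \emph{first} coordinate in which
$\alpha^i$, $\beta^j$ and $\gamma^e$ are all $1$. So this happens for exactly $h-\omega_{ij}$ elements $g$. Put
$C=\sum_{g\in\Gamma}(|R_g|-1)$, and note that $C\geqslant|\Gamma|\geqslant h$.

In addition to the $x_i$ and $y_j$, the digraph has a node $z$, three nodes $p_r$, $\bar p_r$, $q_r$ for every
test $r$, and for every $g\in\Gamma$ a \emph{gadget} consisting of nodes $w_g$ and $v_{gr}$ ($r\in R_g$). Its arcs
are
\begin{itemize}
\item $(x_i,p_r)$ for $i\in P_r$, $(x_i,\bar p_r)$ for $i\notin P_r$, $(q_r,y_j)$ for $j\in Q_r$, and $(z,y_j)$ for
  all $j$, each with capacity $C$;
\item $(p_r,v_{gr})$, $(v_{gr},q_r)$, $(v_{gr},w_g)$ and $(\bar p_r,w_g)$ for $g\in\Gamma$ and $r\in R_g$, each with
  capacity $1$;
\item $(w_g,z)$ for $g\in\Gamma$, with capacity $|R_g|-1$.
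\end{itemize}
Every $x_i$-$y_j$ path visits exactly one gadget. Only one of $p_r$ and $\bar p_r$ can be reached from $x_i$, so
at most $|R_g|$ units enter gadget $g$. If $(i,j)$ fails $r$, then no $x_i$-$y_j$ path contains $(v_{gr},q_r)$.
Hence at most $|R_g|-1$ units leave gadget $g$ if all tests in $R_g$ are failed.

These bounds can be attained simultaneously. For every $g$ select one test in $R_g$, a passed one if
possible. If the selected test $r$ is passed, send one unit along $x_i,p_r,v_{gr},q_r,y_j$. For each of the
other $|R_g|-1$ tests $r$, send one unit to $w_g$ through $p_r$ or $\bar p_r$, and from there through $z$ to
$y_j$. The arc $(z,y_j)$ carries $C$ units, and every other arc of the first kind carries at most
$|\Gamma|\leqslant C$ units. Therefore $\lambda(x_i,y_j)$ equals $C$ plus the number of gadgets with a passed
test. This is $C+|\Gamma|-h+\omega_{ij}$, and it lies between $C$ and $2C$.
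\end{proof}

\begin{proposition}\label{prop:cubic}
Assume SETH, and let $\delta>0$ and $0<\theta\leqslant1$. The optimal throughput cannot be computed
\begin{enumerate}
\item[(i)] in time $O(m^{3-\delta})$ for the class $\cls{bal}^2\cap\cls{aa}^2$, nor
\item[(ii)] in time $O(m^{1+2\theta-\delta})$ for the instances in $\cls{bal}^2$ with $|J|\leqslant m^\theta$.
\end{enumerate}
Both statements hold for acyclic networks with capacities at most $m$.
\end{proposition}
\begin{proof}
For (i) put $\theta=1$. Let a $k$-CNF formula with $\nu$ variables and $d=O(\nu^k)$ clauses be given, where
$\nu$ is large. As in~\cite{Williams,KT}, we split the variables into three sets, two of size
$\nu'=\lfloor\theta\nu/(1+2\theta)\rfloor-1$ and one of size $\nu-2\nu'$. An assignment to one of the sets is
represented by the characteristic vector of the clauses in which it makes no literal true. This gives
three lists, of lengths $n$, $n$ and $h$, where
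\[n=2^{\nu'},\qquad h=2^{\nu-2\nu'}=\Theta\bigl(2^{\nu/(1+2\theta)}\bigr),\qquad 2n\leqslant h^\theta.\]
The formula is satisfiable if and only if there is an orthogonal triple. We may assume that no vector is
zero, and we apply Lemma~\ref{lem:count}.

The network $N$ is obtained from $G$ by adding nodes $s$ and $t$ and then
\begin{itemize}
\item for every arc $(v,w)$ of $G$, arcs $(s,v)$ and $(w,t)$ with the capacity of $(v,w)$;
\item for every $i$, an arc $a_i=(s,x_i)$ of capacity $2C$ and two arcs $(x_i,t)$ of capacity $C$;
\item for every $j$, an arc $b_j=(y_j,t)$ of capacity $2C$ and two arcs $(s,y_j)$ of capacity $C$.
\end{itemize}
The arcs $a_i$ and $b_j$ are called \emph{special}. Every other arc is subdivided into two \emph{ordinary}
arcs with the same capacity, which we call \emph{twins}. The capacity vector is a sum of flows along $s$-$t$
paths, so $N$ is balanced. It is acyclic, we have $2h\leqslant2C\leqslant m=O(hd^2)$, and the values
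$\lambda(x_i,y_j)$ are the same as in $G$.

For (i) let $J=A$. For (ii) let $J$ be the set of special arcs, so that $|J|=2n\leqslant m^\theta$. In both
cases put $T=|J|/2$. Then every period has two jobs, and the throughput is $TF-\sum_{a\in J}u_a$ plus the
sum of the savings of the $T$ pairs. Let $U$ be the total capacity of the ordinary arcs in $J$. We claim that
the largest possible sum of savings is
\begin{equation}\label{eq:savings}
\frac U2+\max_\pi\sum_{i=1}^n\lambda(x_i,y_{\pi(i)})=\frac U2+nC'+\max_\pi\sum_{i=1}^n\omega_{i\pi(i)},
\end{equation}
where $\pi$ runs over the permutations of $[n]$. By Lemma~\ref{lem:saving}, this value is achieved by
pairing the twins and pairing $a_i$ with $b_{\pi(i)}$. For an arbitrary schedule, the same lemma shows that
\begin{itemize}
\item two ordinary arcs $e$ and $e'$ save at most $(u_e+u_{e'})/2$;
\item an ordinary arc $e$ and a special arc save at most $u_e\leqslant u_e/2+C/2$;
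\item pairs $\{a_i,a_{i'}\}$ and $\{b_j,b_{j'}\}$ save nothing;
\item a pair $\{a_i,b_j\}$ saves $\lambda(x_i,y_j)$.
\end{itemize}
Suppose there are $n'$ pairs of the last type. Then $2(n-n')$ special arcs remain, so the total saving
exceeds the saving of these $n'$ pairs by at most $U/2+(n-n')C$. Completing the $n'$ pairs to a permutation
adds $n-n'$ terms $\lambda(x_i,y_j)\geqslant C$, and the claim follows.

By~\eqref{eq:savings}, the optimal throughput tells us whether some $\omega_{ij}$ is positive. An algorithm as
in (i) or (ii) would therefore decide the formula in time $h^{\max\{1,\,1+2\theta-\delta\}}\nu^{O(k)}$. This is
$O(2^{(1-\delta')\nu})$ for some $\delta'>0$ that does not depend on $k$.
\end{proof}

\subsection{Upper bounds}\label{subsec:upper}

For polynomially bounded capacities a maximum flow can be found in time $m^{1+o(1)}$~\cite{Chen,Brand}. In
particular, a schedule can be evaluated in time $|J|m^{1+o(1)}$, so Proposition~\ref{prop:cubic} also applies to
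algorithms that return an optimal schedule without its value. The next statement is a combination of known
algorithms.

\begin{proposition}\label{prop:two}
For $K=2$ and polynomially bounded capacities, \textsc{MFASS} can be solved in time $|J|^2m^{1+o(1)}$ in
general, and in time $\tO(m^{5/2})$ for the classes $\cls{sp}^2$ and $\cls{uc}^2$.
\end{proposition}
\begin{proof}
The matching problem in~\cite[Section~1.1]{BKK} has $O(|J|)$ vertices, and its weights are given by the values
$F_S$ with $|S|\leqslant2$. It can be solved in time $\tO(|J|^{5/2})$~\cite{GT}, and the first bound follows. For the
second bound it is enough to find, for a given arc $a$, all values $F_{\{a,b\}}$ in time $O(m)$.

In a series-parallel network, set $u_a=0$ and compute the capacities of all subnetworks in the SP-tree from
the bottom up. As a function of the capacity $x$ of one subnetwork, the capacity of $N$ has the form
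$\min\{x+p,q\}$. The pairs $(p,q)$ are computed from the top down in constant time per node, and at the leaf $b$
we substitute $x=0$.

For unit capacities, we first compute one integral maximum flow in time $O(m^2)$. A maximum flow avoiding $a$
is obtained from it by cancelling at most one path or cycle and augmenting at most once. Shutting $b$ as well
reduces the value, by one, if and only if $b$ carries flow and its ends lie in different strong components
of the residual network~\cite{PQ}.
\end{proof}

Thus, under SETH and for polynomially bounded capacities, a subclass of $\mathcal C^2$ defined by some of the four
restrictions has exponent $3$ precisely if it is restricted neither to series-parallel networks nor to unit
capacities.

\section{Hardness results for series-parallel networks}\label{sec:hard}

From now on $T\geqslant2$ is fixed, and implied constants may depend on $T$. We begin with a description of the
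schedules that our reductions ask for.

The \emph{cuts} of a series-parallel network are defined recursively. A single arc is its own only cut. A cut
of a series composition is a cut of one of the two components, and a cut of a parallel composition is the
union of one cut from each component. By induction, $F_S=\min_Qu(Q\setminus S)$, where $Q$ runs over the cuts, and
every $s$-$t$ path meets every cut exactly once. A schedule is \emph{tight} if for every period $i$ the number
$u(Q\cap S_i)$ is the same for all cuts $Q$.

\begin{lemma}\label{lem:tight}
For an instance in $\cls{sp}\cap\cls{bal}\cap\cls{aa}$, a tight schedule has throughput $(T-1)F$, and every other
schedule has throughput at most $(T-1)F-1$.
\end{lemma}
\begin{proof}
Since $u$ is a flow of value $F$, every cut has capacity $F$. Hence $\ell(S)=\max_Qu(Q\cap S)$. For each cut $Q$ we
get $\sum_i\ell(S_i)\geqslant\sum_iu(Q\cap S_i)=F$. The total loss equals $F$ if and only if every cut attains the
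maximum in every period.
\end{proof}

Two cuts of a subnetwork in the SP-tree can be extended by the same arcs to cuts of $N$. So a tight schedule
is tight in each of these subnetworks. In particular, if such a subnetwork is a path with positive
capacities, then all its arcs are shut in the same period.

We use the following consequence of the main theorem of~\cite{ABHS}: under SETH, there is no $\delta>0$ such
that \textsc{Subset Sum} with $n$ positive integers and target $\tau$ can be solved in time $n^{O(1)}\tau^{1-\delta}$.
For positive integers $M$ and $P$, an \emph{$(M,P)$-instance} consists of vectors
\[c^1,\ldots,c^n\in\{0,\ldots,M-1\}^{T-1},\qquad p^1,\ldots,p^n\in\{0,\ldots,P-1\}^{T-1},\]
integral targets $0\leqslant c\leqslant\sum_gc^g$ and $0\leqslant p\leqslant\sum_gp^g$, and a number $r\in\{0,\ldots,n\}$. A
\emph{solution} is a set $I\subseteq[n]$ with $|I|=r$, $\sum_{g\in I}c^g=c$ and $\sum_{g\in I}p^g=p$. The passage from
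numbers to vectors is known (cf.~\cite[Theorem~2.1]{BDW}).

\begin{lemma}\label{lem:digits}
If $(MP)^{T-1}>\tau$, then a \textsc{Subset Sum} instance can be turned in polynomial time into $n^{O(1)}$ many
$(M,P)$-instances such that it is a YES instance if and only if one of them has a solution.
\end{lemma}
\begin{proof}
We may assume that no number exceeds $\tau$. Write the numbers and $\tau$ with $2T-2$ digits, of which $T-1$ have
base $M$ and $T-1$ have base $P$. (A digit with base $1$ is always $0$.) When at most $n$ numbers are added, every
carry lies in $\{0,\ldots,n\}$. The carries and the digits of $\tau$ determine the required digit sum in every
position. We enumerate the carries and the cardinality $r$, and discard targets that are out of range.
\end{proof}

Next we represent the decision whether $g\in I$ by a permutation of the periods. Let $\rho$ be the rotation with
$\rho(i)=i+1$ for $i<T$ and $\rho(T)=1$. Let $\pi^I_g$ be $\rho$ if $g\in I$, and the identity otherwise. For $g\in[n]$ and
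$i,j\in[T]$ put
\[\hat c_{gj}=1+\sum_{k<j}c^g_k,\qquad
\hat c_i=\sum_{g=1}^n\hat c_{gi}+\begin{cases}c_i&\text{if }i<T,\\ -(c_1+\cdots+c_{T-1})&\text{if }i=T.\end{cases}\]
Then $0<\hat c_{gj}<TM$, $0<\hat c_i<nTM$ and $\sum_i\hat c_i=\sum_{g,j}\hat c_{gj}$. From
$\hat c_{g,i+1}-\hat c_{gi}=c^g_i$ we obtain
\begin{equation}\label{eq:rotate}
\sum_{g=1}^n\hat c_{g,\pi^I_g(i)}=\hat c_i\ \text{ for all }i\in[T]\quad\iff\quad\sum_{g\in I}c^g=c.
\end{equation}
The numbers $\hat p_{gj}$ and $\hat p_i$ are defined in the same way, and have the same properties with $P$ in place
of $M$. To exclude all other permutations we add some leading digits:
\[w_{gj}=nTM(n+1)^j+\hat c_{gj},\qquad w_i=nTM\left((n-r)(n+1)^i+r(n+1)^{\rho(i)}\right)+\hat c_i.\]

\begin{lemma}\label{lem:rotate}
Permutations $\pi_1,\ldots,\pi_n$ of $[T]$ satisfy $\sum_{g=1}^nw_{g,\pi_g(i)}=w_i$ for all $i\in[T]$ if and only if there is a
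set $I$ with $|I|=r$ and $\sum_{g\in I}c^g=c$ such that $\pi_g=\pi^I_g$ for all $g$.
\end{lemma}
\begin{proof}
Sufficiency follows from~\eqref{eq:rotate}. For the converse, divide the $i$-th equation by $nTM$ with remainder.
The remainders give $\sum_g\hat c_{g,\pi_g(i)}=\hat c_i$, and the quotients give
\[\sum_{g=1}^n(n+1)^{\pi_g(i)}=(n-r)(n+1)^i+r(n+1)^{\rho(i)}.\]
There are no carries in base $n+1$. So $\pi_g(i)\in\{i,\rho(i)\}$ for all $g$, and $\pi_g(i)=\rho(i)$ for exactly $r$ indices
$g$. If $\pi_g(i)=\rho(i)$, then $\pi_g$ cannot fix $\rho(i)$, and hence maps it to $\rho(\rho(i))$. Going around the cycle we
find $\pi_g=\rho$. Thus every $\pi_g$ is $\rho$ or the identity, and~\eqref{eq:rotate} applies to $I=\{g:\pi_g=\rho\}$.
\end{proof}

Finally, let $W=2\sum_iw_i+1$ and $w_{0j}=W-w_j$. Since $\sum_iw_i=\sum_{g=1}^n\sum_jw_{gj}$, we have
\begin{equation}\label{eq:W}
w_{0j}\geqslant\frac{W+1}2,\qquad\sum_{g=0}^n\sum_{j=1}^Tw_{gj}=TW,\qquad W\leqslant n^{O(1)}M.
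\end{equation}
A \emph{bundle} is a parallel composition of paths.

\begin{proposition}\label{prop:unit}
Assume SETH, and let $T\geqslant3$ and $\delta>0$. There is no $(1-1/T^2)$-approximation algorithm with run-time
$O(m^{T-1-\delta})$ for the instances in $\cls{sp}\cap\cls{bal}\cap\cls{aa}\cap\cls{uc}$ with time horizon $T$ and $F=T$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:digits} with $M=\lceil(\tau+1)^{1/(T-1)}\rceil$ and $P=1$. For each $(M,1)$-instance we form the series
composition of bundles $X_0,\ldots,X_n$, where $X_g$ has $T$ paths and the $j$-th of them consists of $w_{gj}$ arcs of
capacity $1$. Put $J=A$ and $K=W$. The network is balanced, $F=T$, and $m=TK$ by~\eqref{eq:W}. So every period has
exactly $K$ jobs.

If $I$ is a solution, then in period $i$ we shut path $i$ of $X_0$ and path $\pi^I_g(i)$ of $X_g$ for all $g\in[n]$. By
Lemma~\ref{lem:rotate} these are $w_{0i}+w_i=K$ arcs, and the schedule is tight.

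Conversely, consider a tight schedule. Every path is shut in a single period, and any two paths of $X_0$
together have more than $K$ arcs. So we can number the periods such that path $i$ of $X_0$ is shut in period $i$.
By tightness, period $i$ shuts exactly one path $\pi_g(i)$ of every other bundle $X_g$. Counting its jobs gives
$\sum_{g=1}^nw_{g,\pi_g(i)}=K-w_{0i}=w_i$, and Lemma~\ref{lem:rotate} yields a solution.

We have $(1-1/T^2)(T-1)T>(T-1)T-1$. By Lemma~\ref{lem:tight}, the approximation algorithm would therefore find a
tight schedule whenever there is one. This would solve \textsc{Subset Sum} in time
$n^{O(1)}M^{\max\{1,\,T-1-\delta\}}$, which for $T\geqslant3$ is at most $n^{O(1)}\tau^{1-\delta'}$ with $\delta'>0$.
\end{proof}

So far the numbers have been stored in the lengths of the paths. Now we store the other half of the digits in
the capacities of the same paths.

\begin{proposition}\label{prop:joint}
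Assume SETH, and let $T\geqslant2$ and $0<\delta<1$. The instances in $\cls{sp}\cap\cls{bal}\cap\cls{aa}$ with time horizon $T$
can be solved neither in time $O((m+F)^{2T-2-\delta})$ nor in time $m^{O(1)}F^{T-1-\delta}$. In particular, they cannot be
solved in time $O((mF)^{T-1-\delta})$.
\end{proposition}
\begin{proof}
Let an $(M,P)$-instance be given. Put
\[\Pi=nT^2P,\qquad H=T^2\Pi,\qquad E=1+\sum_{g=1}^n(g+2),\qquad R=TE+1,\]
and $\hat p_{0j}=j\Pi$ for $j\in[T]$. Then
\begin{equation}\label{eq:small}
\sum_{g=1}^n\sum_{j=1}^T\hat p_{gj}<\Pi\qquad\text{and}\qquad\sum_{g=0}^n\sum_{j=1}^T\hat p_{gj}<H.
\end{equation}
We use the following bundles.
\begin{itemize}
\item For $0\leqslant g\leqslant n$, the bundle $X_g$ has $T$ paths. Its $j$-th path, called path $(g,j)$, consists of $Rw_{gj}$
  arcs of capacity $H+\hat p_{gj}$.
\item For $1\leqslant g\leqslant n$, the bundle $Y_g$ consists of single arcs: $T$ \emph{large} arcs of capacity $(g+1)H$, and for
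  every path $(g',j)$ with $0\leqslant g'\leqslant g$ one \emph{small} arc of capacity $\hat p_{g'j}$.
\item The bundle $Y_{n+1}$ consists of $T$ single arcs, where the $j$-th has capacity $(n+1)H+j\Pi+\hat p_j$.
\end{itemize}
Let $N_0=X_0$. For $g\in[n]$, let $N_g$ be the parallel composition of $N_{g-1}$ and $X_g$, followed in series by $Y_g$. The
network $N$ is $N_n$ followed in series by $Y_{n+1}$. By induction, $N_g$ is balanced and has maximum flow value
$T(g+1)H+\sum_{g'=0}^g\sum_j\hat p_{g'j}$. For $g=n$ this is the capacity of $Y_{n+1}$, so $N$ is balanced.

Put $J=A$ and $K=RW+E$. The bundles $Y_1,\ldots,Y_{n+1}$ have $TE$ arcs in total. Hence $m=TK$, and again every period
has exactly $K$ jobs. We claim that there is a tight schedule if and only if the $(M,P)$-instance has a solution.

Let $I$ be a solution. In period $i$ we shut the paths $(0,i)$ and $(g,\pi^I_g(i))$ for $g\in[n]$, all small arcs that belong
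to these paths, the $i$-th large arc of each of $Y_1,\ldots,Y_n$, and the $i$-th arc of $Y_{n+1}$. By Lemma~\ref{lem:rotate}
these are $RW+E$ jobs. By induction on $g$, the capacity shut in period $i$ is
\[(g+1)H+i\Pi+\sum_{g'=1}^g\hat p_{g',\pi^I_{g'}(i)}\]
in every cut of $N_g$. For $g=n$ this is the capacity of the $i$-th arc of $Y_{n+1}$, by~\eqref{eq:rotate} for $p$. So the
schedule is tight.

Conversely, consider a tight schedule. Every path is shut in a single period. Two paths of $X_0$ have at least
$R(W+1)>K$ arcs, so we may assume that path $(0,i)$ is shut in period $i$. Let $L_{gi}$ be the total capacity of the
paths of $X_0,\ldots,X_g$ that are shut in period $i$. By~\eqref{eq:small}, the number of these paths is
$\lfloor L_{gi}/H\rfloor$.

Let $g\in[n]$. Taking one arc from each path of $X_0,\ldots,X_g$ gives a cut of $N_g$, and $Y_g$ is another one. Thus $L_{gi}$ is
also the capacity that period $i$ shuts in $Y_g$. Now $L_{gi}\geqslant H$, while the small arcs of $Y_g$ have total capacity less
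than $H$. So every period shuts at least one large arc of $Y_g$, and therefore exactly one. This implies
$\lfloor L_{gi}/H\rfloor=g+1$. Consequently period $i$ shuts exactly one path $(g,\pi_g(i))$ of every bundle $X_g$.

Period $i$ has $RW+E$ jobs, and fewer than $R$ of them lie in $Y_1,\ldots,Y_{n+1}$. As $E<R$, division by $R$ gives
$w_{0i}+\sum_{g=1}^nw_{g,\pi_g(i)}=W$. By Lemma~\ref{lem:rotate}, $\pi_g=\pi^I_g$ for a set $I$ with $|I|=r$ and $\sum_{g\in I}c^g=c$.

Finally, period $i$ shuts capacity $L_{ni}>0$ in $Y_{n+1}$. So every period shuts exactly one arc of $Y_{n+1}$. If period $i$
shuts the $j$-th arc, then
\[i\Pi+\sum_{g=1}^n\hat p_{g,\pi^I_g(i)}=j\Pi+\hat p_j.\]
Both the sum and $\hat p_j$ lie strictly between $0$ and $\Pi$. Hence $j=i$, and~\eqref{eq:rotate} gives $\sum_{g\in I}p^g=p$. This
proves the claim.

The network has $m\leqslant n^{O(1)}M$ and $F=O(n^2P)$. For the first run-time we apply Lemma~\ref{lem:digits} with
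$M=P=\lceil(\tau+1)^{1/(2T-2)}\rceil$, and for the second with $M=1$ and $P=\lceil(\tau+1)^{1/(T-1)}\rceil$. In both cases,
by Lemma~\ref{lem:tight}, constructing and solving the networks would decide \textsc{Subset Sum} in time
$n^{O(1)}\tau^{1-\delta'}$ for some $\delta'>0$. The last statement follows from $mF\leqslant(m+F)^2$.
\end{proof}

For $\varepsilon=1/(TF)$ a $(1-\varepsilon)$-approximation solves these instances exactly, because the optimal value is an
integer less than $TF$.

\begin{corollary}\label{cor:eps}
Assume SETH, and let $T\geqslant2$ and $0<\delta<1$. The class $\cls{sp}\cap\cls{bal}\cap\cls{aa}$ with time horizon $T$ has no FPTAS
with run-time $O((m+1/\varepsilon)^{2T-2-\delta})$ or $m^{O(1)}/\varepsilon^{T-1-\delta}$.\qed
\end{corollary}

\begin{remark}\label{rem:bdw}
If we allow unbalanced networks and arcs without a job, then the bounds with a factor $m^{O(1)}$ follow, even for
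$K=|J|$, from the lower bound for makespan minimization with release dates on $T$ machines
in~\cite[Theorem~1.2]{BDW}. Let $r_1\leqslant\cdots\leqslant r_n$ be the release dates, and let $r_{n+1}\geqslant r_n$ be a deadline.
Start with an arc of capacity $r_{n+1}$ without a job. For $j=1,\ldots,n$, add in parallel a job arc whose capacity is the
$j$-th processing time. Then add in series an arc without a job that lowers the maximum flow value by
$r_{j+1}-r_j$. The loss in period $i$ is the work left on machine $i$ at the deadline.
\end{remark}

\section{Faster algorithms for series-parallel networks with fixed $T$}\label{sec:alg}

We modify the dynamic program of~\cite{BKK} in two ways. First, we merge lists by the fast Fourier transform: for
two subsets of an integer box of fixed dimension with $n$ points, the set of pairwise sums can be computed in
time $\tO(n)$. Second, we replace the SP-tree by a shallow tree, so that coarse rounding is sufficient. For this we
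rebalance an expression, as in Brent~\cite{Brent}, along heavy paths~\cite{ST}.

A pair $(p,q)$ of numbers in $[0,\infty]$ stands for the function $x\mapsto\min\{x+p,q\}$, so that $(\infty,q)$ is the constant
$q$. We use the three operations
\begin{gather*}
\operatorname{par}(p,q)=(q,\infty),\qquad\operatorname{ser}(p,q)=(0,q),\\
(p,q)\circ(p',q')=(p+p',\,\min\{q,\,p+q'\}).
\end{gather*}
They are monotone and positively homogeneous, and $\circ$ is associative.

\begin{lemma}\label{lem:shallow}
For a series-parallel network we can construct in time $\tO(m)$ an expression tree over these operations which
has depth $O(\log^2m)$, one leaf for each arc, and the following property. If leaf $a$ has the value $(\infty,0)$ for
$a\in S$ and $(\infty,u_a)$ for $a\notin S$, then the root has the value $(\infty,F_S)$, and all finite entries at all nodes are
integers in $[0,mB]$.
\end{lemma}
\begin{proof}
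Walk from the root of the SP-tree to a leaf, always moving to a child with the largest number of leaves. Every
subtree that hangs off this path contains at most half of the arcs. Construct its expression recursively, and
apply $\operatorname{par}$ or $\operatorname{ser}$ to it according to the type of the node from which it hangs. We have
\[\operatorname{par}(\infty,q)\circ(\infty,x)=(\infty,q+x),\qquad
\operatorname{ser}(\infty,q)\circ(\infty,x)=(\infty,\min\{q,x\}).\]
So the $\circ$-product of these terms, taken from the top down and followed by the leaf, is $(\infty,F_S)$. We bracket
it as a balanced binary tree. There are $O(\log m)$ levels of recursion, and each adds $O(\log m)$ to the depth. By
induction, a finite entry at a node is at most the total capacity of the arcs below it.
\end{proof}

\begin{proposition}\label{prop:fptas}
For fixed $T\geqslant2$, the class $\cls{sp}$ has an FPTAS with run-time
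\[O\left(m^{T-1}\varepsilon^{-4T}\log^{O(T)}(mB)\right).\]
For $K=|J|$ the factor $m^{T-1}$ can be replaced by $m$.
\end{proposition}
\begin{proof}
Let $D$ be the depth of the tree from Lemma~\ref{lem:shallow}, and let $\eta=\varepsilon/(D+1)$. We round a positive integer
down by keeping its $\lceil\log_2(1/\eta)\rceil+1$ leading binary digits, and we leave $0$ and $\infty$ unchanged. This
multiplies a number by at least $1-\eta$. The set $Z$ of rounded values of $0,\ldots,mB$ and $\infty$ has size
$O(\varepsilon^{-1}\log^3(mB))$. Let $(\infty,\tilde F_S)$ be the value at the root when both entries are rounded at every node.
By monotonicity and homogeneity,
\[F_S\geqslant\tilde F_S\geqslant(1-\eta)^{D+1}F_S\geqslant(1-\varepsilon)F_S.\]
Hence it suffices to find a schedule that maximizes $\sum_i\tilde F_{S_i}$.

Let $v$ be a node with $m_v$ leaves below it. An assignment of the jobs below $v$ to the periods has a \emph{signature}
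in $Z^{2T}$, consisting of the rounded pair at $v$ for each period. It also has a \emph{job vector} in
$\{0,\ldots,m_v\}^{T-1}$, which counts the jobs in the first $T-1$ periods. For every signature we store the set of job
vectors with which it occurs. These sets are immediate for a leaf, and for a node with one child they are
unions of the sets of the child. At a node with two children, the jobs below the children are assigned
independently, their signatures determine the new signature, and their job vectors are added. So we need one
set of pairwise sums for each of the $|Z|^{4T}$ pairs of signatures, each in time $\tO(m_v^{T-1})$. The nodes at a given
depth satisfy $\sum_vm_v^{T-1}\leqslant m^{T-1}$, and the stated run-time follows.

At the root we choose a best signature among those that have a job vector $(j_1,\ldots,j_{T-1})$ with $j_i\leqslant K$ for
all $i$ and $|J|-\sum_ij_i\leqslant K$. A schedule is recovered from the top down within the same time bound: for each
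pair of signatures, scan the job vectors of one child and look up the difference at the other child. For
$K=|J|$ the job vectors are omitted.
\end{proof}

\begin{proposition}\label{prop:exact}
For fixed $T\geqslant2$, the instances in $\cls{sp}$ with $F\geqslant1$ can be solved in time $\tO((mF)^T)$, and $\cls{sp}$ has an
FPTAS with run-time $\tO(m^{3T}/\varepsilon^T)$.
\end{proposition}
\begin{proof}
Here we work on the SP-tree itself. For each node we store the set of all
$(j,z)\in\{0,\ldots,m\}^{T-1}\times\{0,\ldots,F\}^T$ such that some assignment with job vector $j$ leaves the subnetwork with
capacity at least $z_i$ in every period $i$. For a parallel composition these are the pairwise sums that lie in the
box. For a series composition we form the pairwise sums of the job vectors separately for every $z$. Both steps
take time $\tO(m^{T-1}F^T)$, and there are $2m-1$ nodes. At the root we maximize $\sum_iz_i$ over the entries that respect
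the job limit, and we recover a schedule as before.

The scaling in~\cite[Lemmas~2 and~3]{BKK} takes time $O(m^3)$. It reduces $(1-\varepsilon)$-approximation to the exact
solution of an instance on the same digraph with capacities at most $mT/\varepsilon$. For that instance
$F=O(m^2/\varepsilon)$, which gives the second bound.
\end{proof}

\begin{remark}
The exponent $T-1$ for $m$ and the exponent $T$ for $1/\varepsilon$ are achieved by different algorithms. We do not know
whether one FPTAS can achieve both, or whether the exponent of $1/\varepsilon$ can be lowered to $T-1$.
\end{remark}

\end{document}
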